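# On the limits of contraction by pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging an image over a window of translations makes it less sensitive to shifts. Bécigneul (2017) bounded this sensitivity by the relative size of the boundary of the window, and this bound cannot fall below order $n^{-1/2}$ for a window of $n$ pixels. We show that the smallest possible sensitivity is $(1+o(1))\sqrt{4\pi/(n\log n)}$. No filter with $n$ real weights of sum one does better, and a plain average over thin curved bands attains this value. Without a pixel grid, windows of fixed area can contract arbitrarily well, and we find the exact asymptotic cost in perimeter. We deduce the optimal order for a bounded receptive field, and the optimal constant in Bécigneul's bound on Lie brackets for product windows of rigid motions.

## 1. Introduction

How much invariance can pooling provide? Bécigneul (2017) proved that averaging over a compact part $G_0$ of a group contracts the orbits of images, by a factor controlled by $\mu_G(G_0g\,\Delta\, G_0)/\mu_G(G_0)$. For small translations of the plane, this is essentially the ratio of perimeter to area. It suggests that windows should be round, and that averaging $n$ pixels can reduce the effect of a shift by a factor of order $\sqrt n$ at best. We will see that both suggestions are wrong.

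What is known about the best way to average? In one dimension, Kravitz and Steinerberger (2020) showed that the uniform average is the optimal symmetric kernel on an interval, and Richardson (2023) solved the analogous problem for second derivatives. Steinerberger (2020) obtained lower bounds in $\mathbb R^d$ under a moment constraint, for derivatives of order greater than $d/2$. This just excludes first derivatives of images. In machine learning, there are stability bounds for max pooling (Leterme et al., 2022; King et al., 2026) and guarantees for averages over random group elements (Tahmasebi et al., 2026). We know of no earlier $n$-pixel window with sensitivity $o(n^{-1/2})$.

How could a window beat the disc? Sensitivity is decided by the worst frequency, and a disc has most of its energy in a few octaves. Thin curved bands of different widths have their energy in different octaves, so their areas add up while their worst cases do not. A window of $n$ pixels can use a number of octaves proportional to $\log n$.

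We determine the resulting gain, including its constant. The lower bound is a short application of Plancherel's theorem. Most of the work lies in constructing a window that matches it. We first fix notation, then state our theorems, and finally apply them to the group generated by translations and rotations.

## 2. Some background material

### 2.1 Pooling and contraction

Write $\mathbf e(t)=e^{2\pi it}$, $\hat u(\omega)=\int u(x)\mathbf e(-\omega\cdot x)\,dx$ and $L_vf=f(\cdot-v)$. A *kernel* is a bounded, compactly supported function $u:\mathbb R^2\to\mathbb R$ with integral $1$. It defines a pooling operator $\Phi_u(f)=u*f$ on $L^2(\mathbb R^2)$, whose *contraction constant* is
$$\Lambda(u)=\sup_{v\ne0,\ f\neq0}\frac{\|\Phi_u(L_vf)-\Phi_u(f)\|_2}{|v|\,\|f\|_2}=2\pi\sup_\omega|\omega|\,|\hat u(\omega)|.$$
The second equality follows from Plancherel's theorem.

A *window* is a compact set $E$ with non-empty interior and finite perimeter $P(E)$. Its area is $|E|$, and $\Phi_E$ and $\Lambda(E)$ refer to the kernel $\mathbf 1_E/|E|$. The quantity $\sqrt{|E|}\,\Lambda(E)$ is invariant under translations and dilations. Theorem 1 of Bécigneul (2017) gives
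$$\Lambda(E)\le\mathcal B(E):=\sup_{v\neq0}\frac{|E\,\Delta\,(E+v)|}{|v|\,|E|}.$$
It is classical that $\frac2\pi P(E)\le|E|\,\mathcal B(E)\le P(E)$. The isoperimetric inequality then yields $\mathcal B(E)\ge4/\sqrt{\pi|E|}$.

### 2.2 Pixels

A *pixel* is a square $m+[-\frac12,\frac12]^2$ with $m\in\mathbb Z^2$. An *$n$-pixel kernel* is a kernel taking a constant value $u_m$ on each pixel, with at most $n$ of these values non-zero. Its *symbol* is $U(\omega)=\sum u_m\mathbf e(-m\cdot\omega)$. Since $\hat u(\omega)=U(\omega)\prod_j\frac{\sin\pi\omega_j}{\pi\omega_j}$, we have
$$\Lambda(u)\le\sup_\omega2\sqrt{\sin^2\pi\omega_1+\sin^2\pi\omega_2}\;|U(\omega)|\le2\pi\sup_\omega\operatorname{dist}(\omega,\mathbb Z^2)\,|U(\omega)|.\tag{1}$$
The middle term is the norm of the discrete operator $f\mapsto\nabla(u*f)$ on $\ell^2(\mathbb Z^2)$.

### 2.3 Flat spectra

Matching a Plancherel bound requires a spectrum of almost prescribed modulus. For polynomials with unimodular coefficients, quadratic phases achieve this (Kahane, 1980; Bombieri and Bourgain, 2009). OpenAI (2026) recently constructed polynomials with $N$ coefficients $\pm1$ and maximum modulus $(1+o(1))\sqrt N$. We take three ideas from that work:

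- its auxiliary trigonometric polynomial, adapted in Lemma 4;
- the sampling of this polynomial along quadratic phases, so that different harmonics occupy disjoint bands;
- its rounding argument, which is Lemma 5.

We prove the versions we need. Our bands must remain disjoint under dilations, which we arrange through a multiplicative independence argument (Lemma 2). We then turn the resulting subset of the line into a planar window (Lemma 3).

## 3. Main results: formal framework and theorems

Our first theorem shows that the area of a window places no limit on its contraction.

**Theorem 1.** As $Q\to\infty$,
$$\inf\Big\{\sqrt{|E|}\,\Lambda(E)\ :\ E\text{ a window},\ P(E)\le Q\sqrt{|E|}\Big\}=(1+o(1))\sqrt{\frac{2\pi}{\log Q}}.$$

*Proof:* See Appendix A.

Thus a window of area $1$ can have $\Lambda(E)\le\varepsilon$, and the perimeter needed is $\exp((2\pi+o(1))/\varepsilon^2)$. For every such window, the bound $\mathcal B(E)$ is exponentially large.

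The order of magnitude can be seen on annuli. An annulus $A_j$ of radius $e^j$ and width $e^{-j}$ has area of order $1$. By the classical Fourier decay of curves, $|\omega||\hat{\mathbf 1}_{A_j}(\omega)|$ is bounded, and decays geometrically in the number of octaves between $|\omega|$ and $e^j$. A union of $J$ such annuli has area of order $J$ and contraction constant $O(1/J)$. To obtain the exact constant, we use half-annuli, so that opposite sides cannot interfere, and we divide each of them into carefully spaced bands.

On a grid the bands cannot be arbitrarily thin, which leads to our main result.

**Theorem 2.** As $n\to\infty$, every $n$-pixel kernel $u$ satisfies
$$\Lambda(u)\ge(1-o(1))\sqrt{\frac{4\pi}{n\log n}},$$
and there is a union $E_n$ of exactly $n$ pixels with
$$\Lambda(E_n)\le(1+o(1))\sqrt{\frac{4\pi}{n\log n}}.$$

*Proof:* See Appendix A.

Unequal weights, even negative ones, therefore give no asymptotic advantage. The proof bounds the last term of (1), so the theorem also holds for the discrete gradient on $\ell^2(\mathbb Z^2)$.

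Our windows have a large diameter. If we allow weights and give up the exact constant, a diameter of order $\sqrt{n\log n}$ is necessary and sufficient.

**Corollary 1.** Let $n\ge2$ and $D\ge1$. Among non-negative $n$-pixel kernels supported in an axis-parallel square of side $D$, the infimum of $\Lambda(u)$ is, up to absolute constant factors,
$$\frac1D+\frac1{\sqrt{n\log n}}.$$

*Proof:* See Appendix A.

Finally, consider $G=\mathbb R^2\rtimes SO(2)$ and $G_0=[-\theta,\theta]\times E$, with $0<\theta\le\pi$. Pooling over $G_0$ is $\Phi=\Phi_EM_\theta$, where $M_\theta$ averages over rotations with angle in $[-\theta,\theta]$. Every bracket $[\xi,\xi']$ in the Lie algebra generates a translation, with some velocity $v$, and every $v$ arises in this way. Theorem 2 of Bécigneul (2017) bounds the bracket of the corresponding vector fields on the pooled orbit, whose norm is
$$\|[\tilde X_\xi,\tilde X_{\xi'}]_{\Phi(f)}\|_2=\|\Phi(\partial_vf)\|_2.$$
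For a square of area $n$, that bound is of order $n^{-1/2}|v|\|f\|_2$.

Let $\Lambda_\theta(E)$ be the least constant such that $\|\Phi(\partial_vf)\|_2\le\Lambda_\theta(E)|v|\|f\|_2$ for all $v$ and all Schwartz functions $f$. Let $m_\theta$ be the norm of $h\mapsto M_\theta(h\cdot\cos)$ on $L^2$ of the circle. We have $1/\sqrt2\le m_\theta\le1$, the lower bound coming from applying the adjoint to a constant, and $m_\pi=1/\sqrt2$.

**Corollary 2.** Over unions $E$ of $n$ pixels, and uniformly in $\theta$,
$$\inf_E\Lambda_\theta(E)=(1+o(1))\,m_\theta\sqrt{\frac{4\pi}{n\log n}}.$$

*Proof:* See Appendix A.

*Remark.* Bécigneul passes from brackets to sectional curvature through a formula for bi-invariant metrics. This group has no bi-invariant Riemannian metric (Milnor, 1976, Lemma 7.5), so we state our result for the bracket only.

## 4. Conclusion

The isoperimetric rate for pooling $n$ pixels can be improved by a factor of order $\sqrt{\log n}$, and by no more. The optimal windows distribute their energy evenly over scales, at the cost of a long boundary. Our construction is asymptotic and gives no useful rate of convergence to the constant $\sqrt{4\pi}$. We do not know whether this constant can be attained by windows of diameter $n^{1/2+o(1)}$.

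## Appendix A. Proofs of the theorems, corollaries and lemmas

Let $\nu(\varphi)=(\cos\varphi,\sin\varphi)$. For a kernel $u$ and a function $h\in L^1(\mathbb R)$, define
$$\bar\Lambda(u)=2\pi\sup_{\rho>0}\rho\Big(\frac1{2\pi}\int_0^{2\pi}|\hat u(\rho\nu(\varphi))|^2d\varphi\Big)^{1/2},\qquad\|h\|_*=\sup_{\rho>0}\sum_{j\in\mathbb Z}(e^j\rho)^{1/2}|\hat h(e^j\rho)|.$$
Note that $\bar\Lambda\le\Lambda$. A *profile* is a non-empty finite union of compact intervals of positive length in $[0,\infty)$. The theorems rest on three lemmas, proved afterwards.

**Lemma 1.** Let $u$ be a kernel supported in a set of area at most $V$, and let $Q\ge1$. Suppose that $\|L_vu-u\|_2^2\le Q|v|V^{-1/2}\|u\|_2^2$ for all $v$ parallel to an axis. Then, for $0<\eta<\frac12$,
$$\bar\Lambda(u)^2\ge\frac{2\pi(1-2\eta)}{V\log(2Q\eta^{-3/2})}.$$

**Lemma 2.** For every $\varepsilon>0$ there is a profile $S$ with $\|\mathbf 1_S\|_*\le(1+\varepsilon)\sqrt{|S|/2}$.

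**Lemma 3.** For every profile $S$ and $\varepsilon>0$ there is a constant $C$ such that, for every integer $J\ge1$, some window $E$ satisfies
$$P(E)+\operatorname{diam}E\le Ce^J\sqrt{|E|},\qquad\sqrt{|E|}\,\Lambda(E)\le(1+\varepsilon)\frac{\|\mathbf 1_S\|_*}{\sqrt{|S|}}\sqrt{\frac{4\pi}J}.$$

### Proof of Theorem 1

Since $|E\,\Delta\,(E+v)|\le|v|P(E)$, Lemma 1 applies with $V=|E|$. Taking $\eta=1/\log Q$ gives the lower bound. For the upper bound, Lemmas 2 and 3 give windows with
$$P(E)+\operatorname{diam}E\le C_\varepsilon e^J\sqrt{|E|},\qquad\sqrt{|E|}\,\Lambda(E)\le(1+\varepsilon)^2\sqrt{2\pi/J}.\tag2$$
Take $J=\lfloor\log(Q/C_\varepsilon)\rfloor$, let $Q\to\infty$, and then let $\varepsilon\to0$. $\square$

### Proof of Theorem 2

Let $u$ be an $n$-pixel kernel and $a$ a unit vector along an axis. For $0\le t\le1$,
$$\|L_{ta}u-u\|_2^2=t\sum_m|u_m-u_{m-a}|^2\le4t\|u\|_2^2.$$
The same upper bound is trivial for $t>1$. Lemma 1 with $V=n$, $Q=4\sqrt n$ and $\eta=1/\log n$ proves the lower bound, even for $\bar\Lambda$.

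For the upper bound, fix $\varepsilon>0$ and take $J=\lfloor\frac12\log n-4\log\log n\rfloor$ in (2). Dilate the window to area $n$. For large $n$ we have $P(E)\le n/\log^3n$, and we may assume $E\subset[-n/2,n/2]^2$.

Put $H(x)=(1-|x_1|)_+(1-|x_2|)_+$ and $p_m=(\mathbf 1_E*H)(m)\in[0,1]$. The integer translates of $H$ sum to $1$, so $\sum p_m=n$. Poisson summation gives
$$\sum_mp_m\mathbf e(-m\cdot\omega)=\sum_{k\in\mathbb Z^2}\hat{\mathbf 1}_E(\omega+k)\hat H(\omega+k).$$
Here $\hat H\ge0$ and $\sum_k\hat H(\omega+k)=1$. Hence
$$2\pi\operatorname{dist}(\omega,\mathbb Z^2)\Big|\sum_mp_m\mathbf e(-m\cdot\omega)\Big|\le n\Lambda(E).\tag3$$
The sum $\sum_mH(m-x)H(m-y)$ is at most $1$ and vanishes unless $\|x-y\|_\infty\le2$. Therefore
$$\sum_mp_m(1-p_m)\le\int_{\|v\|_\infty\le2}|E\,\Delta\,(E+v)|\,dv=O(n/\log^3n).$$

Draw independent Bernoulli variables $x_m$ with means $p_m$. By Proposition B.4 and a union bound over $O(n^2)$ frequencies, some outcome satisfies
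$$\sup_\omega\Big|\sum_m(x_m-p_m)\mathbf e(-m\cdot\omega)\Big|=O(\sqrt n/\log n).\tag4$$
At $\omega=0$ this says that $\sum x_m=n+O(\sqrt n/\log n)$. We can thus add or remove pixels to obtain exactly $n$ of them, while preserving (4). By (3), the symbol $U$ of the resulting average satisfies
$$2\pi\operatorname{dist}(\omega,\mathbb Z^2)|U(\omega)|\le(1+\varepsilon)^2\sqrt{\frac{2\pi}{nJ}}+O\Big(\frac1{\sqrt n\log n}\Big).\tag5$$
Since $J\sim\frac12\log n$ and $\varepsilon$ is arbitrary, (1) concludes the proof. $\square$

### Proof of Corollary 1

Lemma 1 with $\eta=\frac14$ gives $\Lambda(u)\ge c/\sqrt{n\log n}$. After centering the square, positivity gives $\operatorname{Re}\hat u(\frac1{3D},0)\ge\frac12$, so $\Lambda(u)\ge\pi/(3D)$.

For the upper bound, one pixel suffices if $n$ or $D$ is below an absolute constant. Otherwise, (5) gives a set $A\subset\mathbb Z^2$ of $\lfloor n/9\rfloor$ points whose average has a symbol $U$ with $\operatorname{dist}(\omega,\mathbb Z^2)|U(\omega)|\le C/\sqrt{n\log n}$.

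Let $L=\lfloor D/3\rfloor$, and let $W$ be the convolution of three copies of $\mathbf 1_{[0,1]^2}$. For each $a\in A$ and $j\in\mathbb Z^2$, add the weight $W(a/L+j)/\#A$ to the pixel at $a+Lj$. These weights sum to $1$ and occupy at most $n$ pixels, in a square of side $D$. By Poisson summation, their symbol is
$$U'(\omega)=\sum_{k\in\mathbb Z^2}U(k/L)\,\hat W(L\omega-k).$$
We have $|U|\le1$ and $\operatorname{dist}(\omega,\mathbb Z^2)\le\operatorname{dist}(k/L,\mathbb Z^2)+|L\omega-k|/L$. Moreover, $\sum_k(1+|z-k|)|\hat W(z-k)|$ is bounded in $z$, because $|\hat W(z)|\le C\prod_j(1+|z_j|)^{-3}$. Thus $\operatorname{dist}(\omega,\mathbb Z^2)|U'(\omega)|=O(1/\sqrt{n\log n}+1/L)$, and (1) applies. $\square$

### Proof of Corollary 2

Let $u=\mathbf 1_E/|E|$ and $v=\nu(\beta)$. On the circle of radius $\rho$, the Fourier transform of $\Phi(\partial_vf)$ is
$$2\pi i\rho\;\hat u\cdot M_\theta\big(\cos(\cdot-\beta)\hat f\,\big).$$
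Hence $\Lambda_\theta(E)\le m_\theta\Lambda(E)$.

Conversely, take $\hat f(\rho\nu(\varphi))=a(\rho)h(\varphi-\beta)$, where $h$ is smooth and nearly attains $m_\theta$. Complex $f$ are allowed because the operator is real. Averaging the squared norm over $\beta$, and concentrating $a$ near an arbitrary radius, gives $\Lambda_\theta(E)\ge m_\theta\bar\Lambda(u)$. Now apply Theorem 2, whose lower bound was proved for $\bar\Lambda$. $\square$

### Proof of Lemma 1

We split frequencies in the manner of Brezis and Gallouet (1980), at $r_1=\sqrt{\eta/(\pi V)}$ and $r_2=Q/(\eta\sqrt V)$. Since $|\hat u|^2\le V\|u\|_2^2$, the disc $|\omega|\le r_1$ contributes at most $\eta\|u\|_2^2$ to $\int|\hat u|^2$.

If $|\omega|\ge r_2$, some coordinate has $|\omega_j|\ge r_2/\sqrt2$. The mean of $|\mathbf e(t\omega_j)-1|^2$ over $t\in[0,1/r_2]$ is then at least $1$. Averaging the hypothesis over these $t$ and summing over both axes gives
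$$\int_{|\omega|\ge r_2}|\hat u|^2\le\frac Q{r_2\sqrt V}\|u\|_2^2=\eta\|u\|_2^2.$$
Consequently,
$$(1-2\eta)\|u\|_2^2\le\int_{r_1<|\omega|<r_2}|\hat u|^2\le\frac{\bar\Lambda(u)^2}{2\pi}\log\frac{r_2}{r_1}.$$
Finally, $\|u\|_2^2\ge1/V$ and $r_2/r_1\le2Q\eta^{-3/2}$. $\square$

### Proof of Lemma 2

Summing two geometric series shows that, with an absolute constant $C$,
$$|\hat h(\rho)|\le\min(a,b/\rho)\text{ for all }\rho>0\quad\Longrightarrow\quad\|h\|_*\le C\sqrt{ab}.\tag6$$
Fix a small $\delta>0$, put $\eta=\delta^4$, and take $F$, $\Gamma$ and $K$ from Lemma 4 below.

*Step 1: disjoint bands.* For almost every $\Omega\in\mathbb R^d$, the numbers $1$ and $\log|k\cdot\Omega|$, $k\in\Gamma$, are linearly independent over $\mathbb Q$. Indeed, a non-trivial integer relation gives
$$\prod_k(k\cdot\Omega)^{2n_k}=e^{2n_0},$$
with some $n_k\ne0$, $k\in\Gamma$. The linear forms are pairwise non-proportional, so by unique factorization the left side is a non-constant rational function of $\Omega$. Each of these countably many relations therefore holds only on a null set.

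Fix such an $\Omega$. After renumbering the coefficients, and conjugating those with $k\cdot\Omega<0$, we can write
$$g(t):=F(t\Omega)-\delta=2\operatorname{Re}\sum_{l=1}^Kc_l\,\mathbf e(\lambda_lt),$$
with distinct $\lambda_l>0$. By Proposition B.2, there is an integer $\tau\ge1/\delta$ such that each $\tau\log\lambda_l$ is at distance less than $\delta/(2K)$ from $l/K$ modulo $1$.

Put $\alpha=(1-\delta)/(K\tau)\le\delta$. The intervals
$$\log\lambda_l+s/\tau+[0,\alpha],\qquad1\le l\le K,\quad s=0,\dots,\tau-1,\tag7$$
are pairwise disjoint modulo $1$. This is because their left endpoints lie at distance less than $\delta/(2K\tau)$ from distinct multiples of $1/(K\tau)$ modulo $1$.

*Step 2: a function with values in $[0,1]$.* Choose $\chi$ as in Proposition B.0, with $2\sum|c_l|^2\int\chi^2>\delta(1-\delta)-\eta$. For large $N$, define
$$p(s+x)=\delta+\chi(x)\,g\big(Ne^{s/\tau}(x+\alpha x^2/2)\big),\qquad s=0,\dots,\tau-1,\quad0\le x\le1,$$
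and $p=0$ outside $[0,\tau]$. Then $0\le p\le1$. As $N\to\infty$, the Riemann–Lebesgue lemma gives $\int p\to\delta\tau$ and $\int p^2\to\tau(\delta^2+2\sum|c_l|^2\int\chi^2)$. Thus, for large $N$,
$$\int p>(1-\delta)\delta\tau,\qquad\int p(1-p)<\eta\tau.\tag8$$

Let $\mu=N\lambda_le^{s/\tau}$. In the notation of Proposition B.0, the pair $(l,s)$ contributes to $\hat p(\rho)$ a term of modulus at most
$$|c_l|\big(|\mathcal I(\alpha\mu,\rho-\mu)|+|\mathcal I(-\alpha\mu,\rho+\mu)|\big).$$
For $\rho>0$ outside the band $[\mu,(1+\alpha)\mu]$, this is $O((N+\rho)^{-2})$, with a constant independent of $N$ and $\rho$. Inside the band, its product with $\rho^{1/2}$ is at most $|c_l|\sqrt{(1+\alpha)/\alpha}+o(1)$.

By (7), for each $\rho$ there is at most one triple $(j,l,s)$ such that $e^j\rho$ lies in the band of $(l,s)$. Also, $\sum_j(e^j\rho)^{1/2}(N+e^j\rho)^{-2}=O(N^{-3/2})$. Since $|c_l|^2\le\delta/(2K)$, we obtain
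$$\|p-\delta\mathbf 1_{[0,\tau]}\|_*\le\sqrt{\frac{1+\delta}{1-\delta}}\sqrt{\frac{\delta\tau}2}+o(1).$$
Fix $N$ so that (8) holds and the $o(1)$ is at most $\delta\sqrt\tau$. By (6), we also have $\|\delta\mathbf 1_{[0,\tau]}\|_*\le C\delta\sqrt\tau$.

*Step 3: rounding.* Divide $[0,\tau]$ into $m$ equal cells. Let $\bar p$ be the step function whose values $p_1,\dots,p_m$ are the means of $p$ on these cells. As $m\to\infty$, the function $p-\bar p$ has $L^1$ norm $O(1/m)$ and total variation $O(1)$. Hence $\|p-\bar p\|_*\to0$ by (6).

By (8), $\sum p_r(1-p_r)\le\eta m$ for large $m$. Apply Lemma 5 below, and let $S$ be the union of the closed cells with $x_r=1$. Since $\eta^{1/4}=\delta$,
$$|\widehat{\mathbf 1_S-\bar p}(\rho)|\le C\delta\sqrt m\,\min(\tau/m,1/\rho).$$
By (6), $\|\mathbf 1_S-\bar p\|_*\le C\delta\sqrt\tau$. Letting $\rho\to0$ in the same estimate shows that $|S|\to\int p$. For large $m$ we therefore have $|S|>(1-\delta)\delta\tau$, and
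$$\|\mathbf 1_S\|_*\le\sqrt{\frac{1+\delta}{1-\delta}}\sqrt{\frac{\delta\tau}2}+C\delta\sqrt\tau\le(1+C'\sqrt\delta)\sqrt{|S|/2}.$$
The constants $C$ and $C'$ are absolute, so it suffices to take $\delta$ small. $\square$

### Proof of Lemma 3

*Step 1: one arc.* Let $0<\kappa<\frac13$ and $\Theta=[\kappa,\pi-\kappa]$. Let $w$ be smooth and $\pi$-periodic, with $\frac1{64}\le w\le1$ and $w=\frac1{64}$ on $[-3\kappa,3\kappa]$. We can choose $\kappa$ and $w$ so that $\ell=\int_\Theta w$ is as close to $\pi$ as we wish.

A solution of $\gamma'=w\nu'$ is a closed convex curve with outer normal $\nu$ and radius of curvature $w$. For $R\ge1$, put
$$A_R=\{R\gamma(\vartheta)+t\nu(\vartheta):\vartheta\in\Theta,\ t\in S\}.$$
By convexity this parametrization is injective, and its Jacobian is $Rw+t$. Thus $|A_R|\ge R\ell|S|$, and $A_R$ has perimeter and diameter $O(R)$. Constants in this proof may depend on $S$, $\kappa$ and $w$.

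Set $b_R(\rho)=R^{-1/2}\rho\sup_\varphi|\hat{\mathbf 1}_{A_R}(\rho\nu(\varphi))|$. By conjugation, it suffices to consider $\varphi\in[0,\pi]$. We claim that
$$b_R(\rho)\le C\min(\rho^{1/2},\rho^{-1/2})+CR^{-1/2},\tag9$$
and that, as $R\to\infty$, uniformly for $\rho$ in compact subsets of $(0,\infty)$,
$$b_R(\rho)\le\rho^{1/2}|\hat{\mathbf 1}_S(\rho)|+o(1).\tag{10}$$

*Step 2: proof of (9).* With $\psi(\vartheta)=\nu(\varphi)\cdot\gamma(\vartheta)$, we have
$$\hat{\mathbf 1}_{A_R}(\rho\nu(\varphi))=R\int_S\int_\Theta(w+t/R)\,\mathbf e\big(-R\rho\psi(\vartheta)-\rho t\cos(\vartheta-\varphi)\big)\,d\vartheta\,dt.\tag{11}$$
The phase $\psi+(t/R)\cos(\vartheta-\varphi)$ has derivative $(w+t/R)\sin(\varphi-\vartheta)$, whose zeros are simple. Proposition B.1(b) bounds the inner integral by $C(R\rho)^{-1/2}$, so $b_R(\rho)\le C\rho^{1/2}$.

The divergence theorem expresses $2\pi\rho|\hat{\mathbf 1}_{A_R}|$ as the modulus of a boundary integral. The boundary has finitely many curved parts, with these same phases, each contributing $O(R(R\rho)^{-1/2})$. Its straight parts have total length $2|S|$. This gives $b_R(\rho)\le C\rho^{-1/2}+CR^{-1/2}$.

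*Step 3: proof of (10).* Dropping $t/R$ from the amplitude in (11) costs $O(1)$. The integral over $t$ then equals $\hat{\mathbf 1}_S(\rho\cos(\vartheta-\varphi))$. Since $|\vartheta-\varphi|\le\pi-\kappa$, the quotient
$$\frac{\hat{\mathbf 1}_S(\rho\cos(\vartheta-\varphi))-\hat{\mathbf 1}_S(\rho)}{\sin(\varphi-\vartheta)}$$
is smooth in all its variables. One integration by parts therefore gives
$$\hat{\mathbf 1}_{A_R}(\rho\nu(\varphi))=R\,\hat{\mathbf 1}_S(\rho)\,T(R\rho)+O(1),\qquad T(\lambda)=\int_\Theta w\,\mathbf e(-\lambda\psi)\,d\vartheta.$$
It remains to show that $\lambda^{1/2}|T(\lambda)|\le1+o(1)$ as $\lambda\to\infty$, uniformly in $\varphi$.

If $\varphi\in[2\kappa,\pi-2\kappa]$, the only critical point is $\vartheta=\varphi$, where $|\psi''|=w(\varphi)$. Proposition B.1(c) gives $\lambda^{1/2}|T(\lambda)|=\sqrt{w(\varphi)}+o(1)$.

If $\varphi\in[0,2\kappa]$, then on $[\kappa,3\kappa]$ we have $w=\frac1{64}$ and $|\psi''|\ge\frac1{128}$. By Proposition B.1(a), this interval contributes at most $(\pi\lambda)^{-1/2}$. On the rest of $\Theta$ we have $|\psi'|\ge\frac1{64}\sin\kappa$, and integration by parts gives $O(1/\lambda)$. The case $\varphi\ge\pi-2\kappa$ is symmetric.

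*Step 4: one arc per scale.* Let $E$ be a disjoint union of translates of the sets $e^{-j}A_{Re^{2j}}$, $0\le j<J$, placed side by side. Then $|E|\ge JR\ell|S|$ and $P(E)+\operatorname{diam}E=O(Re^J)$. By scaling,
$$|\omega||\hat{\mathbf 1}_E(\omega)|\le\sqrt R\sum_{j=0}^{J-1}b_{Re^{2j}}(e^{-j}|\omega|).$$
Let $M\ge2$. By (9), the terms with $e^{-j}|\omega|\notin[1/M,M]$ contribute $O(M^{-1/2}+R^{-1/2})$ to the sum. There are $O(\log M)$ other terms, and by (10) they contribute at most $\|\mathbf 1_S\|_*+o(1)$ as $R\to\infty$.

Choosing $M$ and then $R$ large, independently of $J$ and $\omega$, makes the sum at most $(1+\varepsilon/2)\|\mathbf 1_S\|_*$. Hence
$$\sqrt{|E|}\,\Lambda(E)\le(1+\varepsilon/2)\frac{2\pi\|\mathbf 1_S\|_*}{\sqrt{J\ell|S|}},$$
which proves the lemma when $\ell$ is close enough to $\pi$. $\square$

### The two auxiliary lemmas

Both proofs follow OpenAI (2026). In the first, we need a prescribed small mean and a common bound on all coefficients.

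**Lemma 4.** Let $0<\delta<1$ and $\eta>0$. There are an integer $d$, a set $\Gamma\subset\mathbb Z^d\setminus\{0\}$ of $K\ge1$ pairwise non-parallel vectors, and a polynomial $F(z)=\delta+2\operatorname{Re}\sum_{k\in\Gamma}c_k\mathbf e(k\cdot z)$ such that
$$0\le F\le1,\qquad2\sum|c_k|^2>\delta(1-\delta)-\eta,\qquad2K\max|c_k|^2\le\delta.$$

*Proof:* Set $Y_0=\delta$ and $Y_{j+1}=Y_j+Y_j(1-Y_j)\cos2\pi z_{j+1}$, with a new variable in $\mathbb R/\mathbb Z$ at each step. Then $0<Y_j<1$, $\int Y_j=\delta$, and
$$\int Y_{j+1}^2-\int Y_j^2=\tfrac12\int Y_j^2(1-Y_j)^2.$$
These increments are summable, so $\int Y_j(1-Y_j)\to0$. Fix $Y=Y_j$, with $j\ge1$, whose variance $\sigma^2$ exceeds $\delta(1-\delta)-\eta$. Note that $\sigma^2<\delta$.

By induction, $Y=\delta+2\operatorname{Re}\sum_{k\in\Gamma_0}a_k\mathbf e(k\cdot z)$, where $a_k\neq0$ and the last non-zero coordinate of each $k\in\Gamma_0$ is $1$. These vectors are therefore pairwise non-parallel. Let $D=\#\Gamma_0$.

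For each $l\in\Gamma_0$, choose a real vector $v_l$ orthogonal to $l$ and to no other element of $\Gamma_0$. For $t>0$, put
$$h_l=v_l+\frac{t|a_l|^2}{\prod_{l'\ne l}|l\cdot v_{l'}|}\,\frac l{|l|^2},\qquad W_k=\prod_{l\in\Gamma_0}|k\cdot h_l|.$$
As $t\to0$, we have $W_k=t|a_k|^2(1+O(t))$. We can thus fix $t$ such that all $W_k>0$ and
$$2\Big(\sum_kW_k\Big)\max_k\frac{|a_k|^2}{W_k}<\delta.\tag{12}$$

Choose $\chi$ as in Proposition B.0, with $\sigma^2(\int\chi^2)^D>\delta(1-\delta)-\eta$. For $y\in[0,1]^{\Gamma_0}$ and large $N$, define
$$\tilde F(z,y)=\delta+\Big(\prod_l\chi(y_l)\Big)\Big(Y\big(z+\tfrac N2\textstyle\sum_ly_l^2h_l\big)-\delta\Big).$$
This is a smooth function on a torus, with values in $[\min Y,\max Y]\subset(0,1)$ and variance $\sigma^2(\int\chi^2)^D$. Apart from its mean $\delta$, its Fourier coefficients are
$$c_{(k,q)}=a_k\prod_l\mathcal I(Nk\cdot h_l,q_l),\qquad k\in\Gamma_0,\quad q\in\mathbb Z^{\Gamma_0},$$
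and their conjugates.

Let $\Gamma$ consist of the pairs $(k,q)$ such that each $q_l$ lies between $0$ and $Nk\cdot h_l$. These vectors are pairwise non-parallel, and there are $K=(1+o(1))N^D\sum W_k$ of them. Proposition B.0(a) gives $|c_{(k,q)}|^2\le(1+o(1))|a_k|^2/(N^DW_k)$. With (12), this proves the third inequality for large $N$.

In each coordinate, the sum of $|\mathcal I|$ over the retained $q_l$ is $O(N^{1/2})$. By Proposition B.0(b), the sum over the other $q_l$ is $O(N^{-r})$ for every $r$. Hence the truncation $F$ of $\tilde F$ to $\{0\}\cup\Gamma\cup-\Gamma$ satisfies $\|F-\tilde F\|_\infty\to0$. This gives the first two conditions for large $N$. $\square$

**Lemma 5.** Let $\eta>0$, and let $p_1,\dots,p_m\in[0,1]$ satisfy $\sum p_r(1-p_r)\le\eta m$. There are $x_r\in\{0,1\}$ such that, with an absolute constant $C$,
$$\sup_z\Big|\sum_r(x_r-p_r)\mathbf e(rz)\Big|\le C\eta^{1/4}\sqrt m.$$

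*Proof:* Apply Proposition B.3 to real and imaginary parts on the grid of Proposition B.4(a). It shows that every non-empty $V\subset\{1,\dots,m\}$ carries signs with
$$\sup_z\Big|\sum_{r\in V}\pm\,\mathbf e(rz)\Big|\le C\sqrt{\#V\log(64m/\#V)}\le C'(m\,\#V)^{1/4}.\tag{13}$$
Write $p_r=y_r+s_rq_r$, with $y_r\in\{0,1\}$, $s_r=1-2y_r$ and $q_r=\min(p_r,1-p_r)$. Then $\sum q_r\le2\eta m$. Round each $q_r$ down to a multiple of $2^{-T}$, with $T$ so large that $m2^{-T}\le\eta^{1/4}\sqrt m$.

For $t=T,\dots,1$ in turn, let $V$ be the set of $r$ with $2^tq_r$ odd. Choose signs $\sigma_r$ on $V$ such that the signs $s_r\sigma_r$ satisfy (13). Reversing all of them if necessary, assume $\sum\sigma_r\le0$, and replace $q_r$ by $q_r+2^{-t}\sigma_r$.

After this step the $q_r$ are multiples of $2^{1-t}$ in $[0,1]$, and their sum has not increased. Thus $\#V\le2^{t+1}\eta m$ at every step. At the end, $x_r=y_r+s_rq_r$ lies in $\{0,1\}$, and the total error from these steps is at most
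$$\sum_{t\ge1}2^{-t}C'(2^{t+1}\eta m^2)^{1/4}=O(\eta^{1/4}\sqrt m).\qquad\square$$

## Appendix B. Supplementary material

We collect the standard results used above. For the oscillatory integrals, see Stein (1993, Chapter VIII).

**Proposition B.0.** Let $\chi\in C_c^\infty((0,1))$ with $0\le\chi\le1$. For real $\beta\neq0$ and $\zeta$, put $\mathcal I(\beta,\zeta)=\int\chi(x)\mathbf e(\beta x^2/2-\zeta x)\,dx$.

(a) $|\mathcal I(\beta,\zeta)|\le|\beta|^{-1/2}(1+C_\chi/|\beta|)$.

(b) If $\zeta$ is not between $0$ and $\beta$, then $|\mathcal I(\beta,\zeta)|\le C_{\chi,r}(|\beta|+|\zeta|)^{-r}$ for every integer $r\ge1$.

Part (a) follows from the Fresnel identity $|\mathcal I|=|\beta|^{-1/2}\big|\int\hat\chi(t)\mathbf e(t\zeta/\beta-t^2/(2\beta))\,dt\big|$, in which the integral is $\chi(\zeta/\beta)+O(1/|\beta|)$. Part (b) follows by integration by parts, since $|\beta x-\zeta|\ge c_\chi(|\beta|+|\zeta|)$ on the support of $\chi$.

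**Proposition B.1** (van der Corput and stationary phase). Let $\psi$ and $a$ be smooth on a compact interval, with $\psi$ real, and let $\lambda>0$.

(a) If $|\psi''|\ge c>0$, then $|\int\mathbf e(\lambda\psi)|\le8(2\pi c\lambda)^{-1/2}$.

(b) If $\psi'$ has only simple zeros, then $|\int a\,\mathbf e(\lambda\psi)|\le C\lambda^{-1/2}$.

(c) If $\psi'$ has a single zero $x_0$, which is simple and interior, then $|\int a\,\mathbf e(\lambda\psi)|=|a(x_0)|\,|\lambda\psi''(x_0)|^{-1/2}+O(1/\lambda)$ as $\lambda\to\infty$.

The constants are uniform over compact smooth families satisfying the hypotheses.

**Proposition B.2** (Kronecker). If $1,x_1,\dots,x_K$ are linearly independent over $\mathbb Q$, then for every $\tau_0$ the points $(\tau x_1,\dots,\tau x_K)$, with integer $\tau\ge\tau_0$, are dense modulo $\mathbb Z^K$.

**Proposition B.3** (Spencer, 1985; for real entries see also Lovett and Meka, 2015). Let $A$ be an $M\times v$ matrix with entries in $[-1,1]$, where $1\le v\le M$. Some $\sigma\in\{\pm1\}^v$ satisfies $\|A\sigma\|_\infty\le C\sqrt{v\log(2M/v)}$, with $C$ absolute.

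**Proposition B.4** (Bernstein's inequalities).

(a) A trigonometric polynomial $Z$ in $d\le2$ variables, of degree at most $m$ in each, satisfies $\|\partial_jZ\|_\infty\le2\pi m\|Z\|_\infty$. Consequently, $\|Z\|_\infty$ is at most twice the maximum of $|Z|$ on $(16m)^{-1}\mathbb Z^d$.

(b) If $X_r$ are independent, centered real variables with $|X_r|\le1$ and total variance at most $\sigma^2$, then $\mathbb P(|\sum X_r|>t)\le2\exp\big(-t^2/(2\sigma^2+2t/3)\big)$.
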